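# Instant Regret versus Movement in Repeated Games with Asymmetric Information

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies repeated zero-sum games in which the row player runs the multiplicative weight update with step sizes $\sqrt{8\log n/t}$. The column player knows the $n\times m$ payoff matrix and wants both low instant regret and a stable strategy. When the row player has a fully mixed minimax strategy, the LRCA algorithm of Dinh, Tran-Thanh, Nguyen and Zemkoho keeps the column player's instant regret plus total movement within $O(\sqrt{n\log n}\,T^{3/4})$.

We show that the best exponent is $1/4$ when the step sizes are known and polynomial factors in $n$ and $m$ are allowed. For every $\varepsilon>0$ and every large $T$, we construct a game with $O_\varepsilon(\log T)$ rows and columns in which every strategy pays at least $T^{1/4-\varepsilon}$. Conversely, a fixed-point argument gives a strategy that pays $O((T\log n)^{1/4})$ in every game and makes both players converge in the last round. For games with sufficiently many rows, we determine the trade-off up to constants: a movement budget $1\le M\le c\sqrt{T/\log n}$ allows worst-case instant regret $\Theta(\sqrt{T\log n}/M)$.

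## 1 Introduction

A player who faces a no-regret learner, and who knows the game, can aim higher than no-regret. Dinh et al. (2020) proposed two goals for her. The first is *no-instant regret*: she should earn almost as much as if she had best responded in every round. The second is *stability*, which they motivate by the cost to a firm of changing its mixed strategy. Their algorithm LRCA alternates between a minimax strategy and a small perturbation of it. It achieves last round convergence, with instant regret of order $T^{3/4}$ under the usual decreasing step sizes.

In this paper, we ask how well the two goals can be met together. Convergence alone is too weak a requirement to make this a quantitative question, since it says nothing about the first $T$ rounds. We therefore measure the cost that motivates it, namely the total *movement* of the column player's mixed strategy.

The goals conflict for a simple reason. The learner adapts to any column that is played for long, so that column stops being a best response. A suitably designed game can keep replacing worn-out best responses with new ones. The column player must then either follow them or accept a loss. We show that, in the worst case, the product of these two costs has the order of the learner's own regret bound.

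### 1.1 Our contributions

Write $IR_T$ for the instant regret and $M_T$ for the movement. Against the multiplicative weight update (MWU) with step sizes $\sqrt{8\log n/t}$, we prove the following.

1. **A sharp trade-off.** Let $1\le M\le c\min\{n^{1/4},\sqrt{T/\log n}\}$, where $c>0$ is an absolute constant. There is a game with $n$ rows in which $M_T\le M$ forces $IR_T=\Omega(\sqrt{T\log n}/M)$ (Theorem 8).
2. **Hard games of logarithmic size.** For fixed $a\in(0,1/2)$ and $\varepsilon>0$, and all large $T$, there is a game with $O(\log T)$ rows and columns in which $M_T\le T^a$ forces $IR_T\ge T^{1/2-a-\varepsilon}$ (Theorem 11). Hence no algorithm guarantees $IR_T+M_T\le \mathrm{poly}(n,m)\,T^{1/4-\varepsilon}$.
3. **A matching strategy.** In every game, a column player who knows the learner's rule can attain the trade-off in item 1, with last round convergence of both players (Theorems 6 and 7).

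The hard games have a fully mixed minimax strategy for the row player, as the instant regret bound for LRCA requires. They depend on $T$. The lower bounds therefore concern guarantees that, like that of LRCA, are uniform over payoff matrices.

Appendix A treats a wider class of learners: those with the stability property of Dinh et al. and regret $O(\sqrt T)$ at the horizon. For that class, the exponent $3/4$ of LRCA is optimal for $IR_T+M_T$.

### 1.2 Related work

The closest work is Dinh et al. (2020). Their proof bounds $\sum_k(f(x_{2k-1})-v)$, in the notation of Section 2, and this sum also bounds the movement of LRCA. Dinh et al. (2023) later obtained $O(\sqrt T)$ instant regret, also called dynamic regret, by building on the best response to the previous round. That guarantee does not control movement. Indeed, Guo et al. (2024) show that exact best responses to constant-step MWU cycle forever in a class of rational games with an interior equilibrium.

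Deng et al. (2019), Assos et al. (2024) and Su and Vlatakis-Gkaragkounis (2026) study how much payoff can be extracted from a learner, without charging for movement. Switching costs are well studied in online learning (Altschuler and Talwar, 2018; Zhao et al., 2019; Mhaisen and Iosifidis, 2026). The lower bounds there let an adversary choose the losses. Here the payoffs come from a deterministic rule that the column player knows and can steer.

Several of our ideas have precedents. With zero tolerance, our strategy is the entropic proximal point method (Chen and Teboulle, 1993), and it is related to the clairvoyant updates of Piliouras et al. (2022). Penalizing the distance to the *previous* decision is the usual scheme for rate-independent systems (Mielke and Roubíček, 2015); we penalize the distance to the *next* one. Cai et al. (2024) used the long memory of multiplicative weights to prove slow last round convergence in self-play. Our small games use that memory in a nested construction, in the spirit of Klee and Minty (1972).

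### 1.3 Key assumptions

- **A1.** The column player knows the matrix $A$.
- **A2.** The row player follows a deterministic full-information algorithm, which the column player knows, step sizes included.

A2 is usual in work on optimizing against learners, but LRCA does not need to know the algorithm. Granting this knowledge strengthens our lower bounds and restricts our upper bound. The upper bound is also an existence result: we do not give an efficient way to compute the strategy.

### 1.4 Structure of the paper

Section 2 fixes the notation. Section 3 presents the strategy and its last round convergence, Section 4 gives the lower bounds, and Section 5 concludes. Stable learners and the longer proofs are in the appendices.

## 2 Preliminaries

Let $A\in[0,1]^{n\times m}$ with $n\ge2$. In round $t$ the players choose $x_t\in\Delta_n$ and $y_t\in\Delta_m$. The row player pays $x_t^\top Ay_t$ and observes $Ay_t$. Put $f(x)=\max_y x^\top Ay$ and $v=\min_x f(x)$. Logarithms are natural, and $RE$ denotes relative entropy.

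**Definition 1.** Let $r_t=f(x_t)-x_t^\top Ay_t$ and $d(y,y')=\frac12\|y-y'\|_1$. The *instant regret* and the *movement* of the column player are
$$IR_T=\sum_{t=1}^T r_t,\qquad M_T=\sum_{t=1}^{T-1}d(y_t,y_{t+1}).$$

**Definition 2** (Freund and Schapire, 1999). The row player follows *MWU* if $x_1$ is uniform and $x_{t+1}(i)\propto x_t(i)e^{-\mu_t(Ay_t)(i)}$.

We call positive step sizes *regular* if $\mu_t$ is non-increasing and $\sqrt t\,\mu_t$ is non-decreasing. Constant step sizes are regular. So are the *standard* step sizes $\mu_t=\sqrt{8\log n/t}$.

Substituting the update rule gives, for every $x\in\Delta_n$,
$$RE(x\|x_t)-RE(x\|x_{t+1})=\mu_t(x_{t+1}-x)^\top Ay_t+RE(x_{t+1}\|x_t).\tag{1}$$

**Definition 3.** An algorithm of the row player is *responsive* if each $x_{t+1}$ is a continuous function of $y_1,\dots,y_t$ and satisfies $x_{t+1}^\top Ay_t\le x_t^\top Ay_t$.

MWU is responsive, by (1) with $x=x_t$. So is follow-the-regularized-leader with a fixed continuous, strictly convex regularizer. There the inequality follows by adding the optimality inequalities for $x_t$ and $x_{t+1}$.

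**Lemma 4.** For regular step sizes, put $S=\sum_{t\le T}\mu_t$ and $\nu_t=\mu_t/S$. Then $T\mu_T\le S\le2T\mu_T$ and $\nu_t\le1/\sqrt{tT}$ for $t\le T$. Moreover, for all $a_1,\dots,a_T\in[0,1]$,
$$\sum_{t\le T}\nu_ta_t\le2\Big(\frac1T\sum_{t\le T}a_t\Big)^{1/2}.$$

*Proof.* The first two claims follow from $\mu_T\le\mu_t\le\mu_T\sqrt{T/t}$. Since $a_1+\dots+a_t\le t$, we have $a_t/\sqrt t\le 2\sqrt{a_1+\dots+a_t}-2\sqrt{a_1+\dots+a_{t-1}}$. Summing gives the last claim. ∎

## 3 Last round convergence with little movement

A natural way to save movement is to keep the current strategy until a change is profitable. Each change then raises the payoff, which undoes part of the learner's progress. Our strategy does the opposite: it moves slightly early, so that each change lowers the payoff. The payoff becomes monotone, and its total decrease pays for all the movement.

> **Algorithm 1: Anticipating Best Response (ABR)**
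>
> **Input:** the matrix $A$, the row player's algorithm, and tolerances $\tau_t>0$.
>
> Choose and play a sequence $y_1,y_2,\dots$ such that, with $x_1,x_2,\dots$ the strategies it induces,
> $$y_t\in\operatorname*{argmax}_{y\in\Delta_m}\big\{x_{t+1}^\top Ay-\tau_t\,d(y,y_{t+1})\big\}\quad\text{for all }t.\tag{2}$$

In (2), both $x_{t+1}$ and $y_{t+1}$ are held fixed during the maximization.

**Lemma 5.** Against a responsive algorithm, a sequence satisfying (2) exists.

*Proof.* Fix $N$ and an arbitrary $y_{N+1}$. Map $(y_1,\dots,y_N)\in\Delta_m^N$ to the product of the $N$ sets of maximizers in (2). Each objective is jointly continuous and is concave in $y$. The map thus has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem.

Let $N\to\infty$ along a diagonal subsequence on which every $y_t$ converges. For each $t$, condition (2) is a closed condition on $y_1,\dots,y_{t+1}$, so it holds in the limit. ∎

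**Theorem 6.** Suppose that the row player follows either

(a) a responsive algorithm whose regret after $t$ rounds is always at most $R_t$, where $R_t=O(t)$ is positive and non-decreasing; or

(b) MWU with regular step sizes, in which case we set $R_t=\log n/\mu_t$.

For any $\lambda>0$, ABR with $\tau_t=\sqrt{\lambda R_t}/t$ satisfies, for all $T$,
$$IR_T\le1+\sum_{t\le T}\tau_t,\qquad M_T\le2\sqrt{R_T/\lambda},\qquad f(x_{T+1})-v\le \frac{R_T}T+\tau_T.$$
For MWU with the standard step sizes, $R_T=\sqrt{T\log n/8}$ and $IR_T\le1+4\sqrt{\lambda R_T}$.

*Proof.* Put $q_t=x_{t+1}^\top Ay_t-v$ and $d_t=d(y_t,y_{t+1})$. In (2), compare $y_t$ first with a best response to $x_{t+1}$, and then with $y_{t+1}$. Together with responsiveness, this gives
$$q_t\ge f(x_{t+1})-v-\tau_t,\qquad q_t-\tau_td_t\ge x_{t+1}^\top Ay_{t+1}-v\ge q_{t+1}.\tag{3}$$
Thus $q_t$ is non-increasing and $q_t\ge-\tau_t\to0$. It follows that $q_t\ge0$ for all $t$.

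Responsiveness also gives $r_t\le f(x_t)-v-q_t$. For $t\ge2$ this is at most $q_{t-1}-q_t+\tau_{t-1}$, and summing proves the bound on $IR_T$.

Next we claim that $\sum_{t\le T}q_t\le R_T$. Let $x^*$ be a minimax strategy. In case (a), the claim follows from $q_t\le(x_t-x^*)^\top Ay_t$. In case (b), identity (1) gives
$$\mu_tq_t\le RE(x^*\|x_t)-RE(x^*\|x_{t+1}),\tag{4}$$
so $\mu_T\sum_{t\le T}q_t\le\log n$. The claim implies $q_T\le R_T/T$, and (3) yields the bound on $f(x_{T+1})$.

Finally, for every $T$,
$$\sum_{t\le T}\sqrt{\lambda R_t}\,d_t\le\sum_{t\le T}t(q_t-q_{t+1})\le\sum_{t\le T}q_t\le R_T.$$
Sum by parts against the non-increasing weights $1/\sqrt{\lambda R_t}$. With $R_0=0$, we obtain
$$M_T\le\sum_{t\le T}\frac{R_t-R_{t-1}}{\sqrt{\lambda R_t}}\le2\sqrt{R_T/\lambda}.$$
The last assertion follows from $\sum_{t\le T}t^{-3/4}\le4T^{1/4}$. ∎

**Theorem 7.** In case (b) of Theorem 6, $(x_t,y_t)$ converges to a minimax equilibrium, in every game.

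The proof is in Appendix B.1.

## 4 Lower bounds on instant regret

The bounds in this section hold for every sequence $y_1,\dots,y_T$. They therefore apply to every algorithm of the column player, whatever its information, randomness or running time.

### 4.1 The sharp trade-off under MWU

In our first game the columns form a staircase, and playing a column wears it out. A player with low instant regret must descend the staircase one step at a time.

**Theorem 8.** There is an absolute constant $c>0$ with the following property. Let the row player follow MWU with regular step sizes, and let
$$1\le M\le c\min\Big\{n^{1/4},\ \frac{T\mu_T}{\log n},\ \sqrt{\frac T{\log n}}\Big\}.$$
Then there is a game with $n$ rows, $O(M)$ columns and a fully mixed minimax strategy for the row player, in which
$$M_T\le M\quad\Longrightarrow\quad IR_T\ge\frac{c\log n}{\mu_TM}.$$

*Proof.* Put $L=\log n$, $K=\lceil14000M\rceil$ and $g=KL/4$, and take $S,\nu_t$ from Lemma 4. For small $c$ we have $K^4\le n$, $g\le S/2$ and $gK\le T$. Define
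$$A_{ij}=\frac12+\frac gS\Big(\frac j{K^2}-\mathbf 1[i=j]\Big),\qquad1\le i\le n,\quad0\le j\le K.$$
The entries lie in $[0,1]$, and column $0$ always pays $1/2$. Every $x$ with $x(j)\ge j/K^2$ for $1\le j\le K$ is a minimax strategy. Some such $x$ is fully mixed, since $\sum_j j/K^2<1$.

Let $Y_t(j)=\sum_{s<t}\nu_sy_s(j)$. For $1\le j\le K$,
$$x_t(j)=\frac{e^{gY_t(j)}}{Z_t},\qquad Z_t=n-K+\sum_{j=1}^Ke^{gY_t(j)}\ge n.$$
Put $\hat r_t=Sr_t/g$ and $\bar r=\frac1T\sum_t\hat r_t$. If $\bar r>1/(5000K^2)$, then $IR_T=gT\bar r/S\ge L/(40000K\mu_T)$, as required. So assume $\bar r\le1/(5000K^2)$. We show that $M_T>M$.

*Step 1: no column $j\ge1$ is used much.* Comparison with column $0$ gives $\sum_{j\ge1}x_t(j)y_t(j)\le\hat r_t+1/K$. Also,
$$\frac{Z_{t+1}}{Z_t}=1+\sum_{j=1}^Kx_t(j)\big(e^{g\nu_ty_t(j)}-1\big)\le e^{g\nu_t}.$$
The rounds $t\le T/K^2$ therefore increase $\log Z_t$ by at most $2g/K=L/2$ in total.

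In each later round, $\nu_t\le K/T$ and $g\nu_t\le1$, so the increase is at most $2g\nu_t(\hat r_t+1/K)$. These increases sum to at most $2gK\bar r+2g/K\le L$. Hence $\log Z_{T+1}\le3L$, and
$$Y_{T+1}(j)\le12/K\qquad(1\le j\le K).\tag{5}$$

*Step 2: the best fresh column is used often.* Call $j\ge1$ *fresh* in round $t$ if $Y_t(j)\le1/K$. A fresh column exists, because $\sum_jY_t(j)\le1$. Let $j_t$ be the largest one. Then $x_t(j_t)\le n^{-3/4}\le1/(2K^2)$, so column $j_t$ beats each smaller column by at least $g/(2K^2S)$. Thus $a_t:=\sum_{j<j_t}y_t(j)\le2K^2\hat r_t$, and Lemma 4 gives $\sum_t\nu_ta_t\le1/24$.

By (5), at least one twelfth of the total use $Y_{T+1}(j)$ of each column $j\ge1$ occurs in rounds where it is fresh. Column $0$ and all fresh columns have index at most $j_t$. Therefore $\sum_t\nu_t(a_t+y_t(j_t))\ge1/12$, and so $\sum_t\nu_ty_t(j_t)\ge1/24$.

*Step 3: this requires movement.* For $j\ge1$ put
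$$p_j=\max_{t\le T}y_t(j),\qquad D_j=\sum_{t:\,j_t=j}\nu_t,\qquad F_j=\sum_{t:\,j_t=j}\nu_ty_t(j).$$
Then $F_j\le\min\{12/K,\,D_jp_j\}\le\sqrt{12D_jp_j/K}$. Since $\sum_jD_j=1$, the Cauchy–Schwarz inequality gives
$$\frac1{24}\le\sum_jF_j\le\Big(\frac{12}K\sum_jp_j\Big)^{1/2}.$$
Each $p_j$ is at most $y_1(j)$ plus the sum of the increases of $y_t(j)$. Hence $1+M_T\ge\sum_jp_j\ge K/6912>2M$, and $M_T>M$. ∎

**Corollary 9.** Against MWU with the standard step sizes, the best guarantees over games with $n$ rows are as follows.

(i) Subject to $M_T\le M$, where $1\le M\le c\min\{n^{1/4},\sqrt{T/\log n}\}$, the optimal instant regret is $\Theta(\sqrt{T\log n}/M)$.

(ii) For large $T$ and $T^2\le n\le e^{T^{1/3}}$, the optimal value of $IR_T+M_T$ is $\Theta((T\log n)^{1/4})$.

*Proof.* For (i), combine Theorem 8 with Theorem 6 at $\lambda=4R_T/M^2$. For (ii), take $M=c(T\log n)^{1/4}$ in Theorem 8 and $\lambda=1$ in Theorem 6. ∎

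### 4.2 Games of logarithmic size

The staircase spends one row and one column on each step. It therefore leaves room for a better exponent at the cost of a polynomial factor in the dimension, such as the $\sqrt n$ in the bound for LRCA. To exclude this, we make the staircase reusable.

We add a *recharge* column, which lowers the weights of the staircase's rows and so restores its steps. We then stack $k$ staircases of $B$ steps each. Playing an odd step at one level makes it profitable to recharge the next level, so each level multiplies the number of oscillations by $B/2$. Extra rows force a player who moves little to play all levels simultaneously and consistently.

**Proposition 10.** There is an absolute constant $C\ge1$ with the following property. Let $B\ge4$ be even, let $k\ge1$, and let the row player follow MWU with regular step sizes. Suppose that
$$\Gamma:=C^kB^{k+3}\le\min\Big\{T\mu_T,\ \sqrt{T/(1+\log T)}\Big\}.$$
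Then there is a game with $n=2(kB+4k+2)$ rows, $2k(B+2)+2$ columns and a fully mixed minimax strategy for the row player, in which every play satisfies
$$IR_T\ge\frac1{\Gamma\mu_T}\qquad\text{or}\qquad M_T\ge(B/8)^k.$$

This proposition, proved in Appendices B.2 and B.3, gives our main lower bound.

**Theorem 11.** Let $a\in(0,1/2)$ and $\varepsilon>0$. For every large $T$, there is a game with $O_{a,\varepsilon}(\log T)$ rows and columns and a fully mixed minimax strategy for the row player such that, against MWU with the standard step sizes,
$$M_T\le T^a\quad\Longrightarrow\quad IR_T\ge T^{1/2-a-\varepsilon}.$$
In particular, for $a=1/4$, every play of this game has $IR_T+M_T\ge T^{1/4-\varepsilon}$.

*Proof.* We may assume $\varepsilon<1/2-a$. Fix an even $B\ge16$ with $8C\le(B/8)^\varepsilon$. Let $k$ be the least integer with $(B/8)^k>T^a$. Then $kB=O(\log T)$ and
$$\Gamma=B^3(8C)^k(B/8)^k\le B^3(BT^a)^{1+\varepsilon}\le B^5T^{a+\varepsilon/2}.$$
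Since $T\mu_T\ge\sqrt T$, Proposition 10 applies for large $T$. If $M_T\le T^a$, it gives
$$IR_T\ge \frac{T^{1/2-a-\varepsilon/2}}{B^5\sqrt{8\log n}}\ge T^{1/2-a-\varepsilon}$$
for large $T$. ∎

## 5 Conclusion

Against MWU with known standard step sizes, the worst-case sum of instant regret and movement has exponent $1/4$. Games of logarithmic size already force any smaller exponent. Three questions remain open. Can the trade-off be attained in polynomial time? Can it be attained without knowing the row player's algorithm? What is the optimal rate when $n$ and $m$ are fixed and arbitrary dependence on them is allowed?

## Appendix A. Further results for stable learners

Dinh et al. call an algorithm *stable* if $y_t=y^*$ implies $x_{t+1}=x_t$, where $y^*$ is the column player's minimax strategy. LRCA plays $y^*$ in odd rounds. In round $2k$ it mixes $y^*$ with a best response to $x_{2k-1}$, giving the latter weight $\alpha_{2k}=(f(x_{2k-1})-v)/\max\{n/4,2\}$.

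Suppose a stable learner has regret at most $R$ at an even horizon $T$. Then $\sum_k\alpha_{2k}(f(x_{2k-1})-v)\le R$. By the Cauchy–Schwarz inequality, LRCA achieves
$$IR_T+M_T\le3\sum_k(f(x_{2k-1})-v)=O(\sqrt{nRT}).$$
For $R=O(\sqrt T)$, the resulting exponent $3/4$ cannot be improved.

**Theorem 12.** Let $A$ be the $2\times2$ identity matrix. For every large $T$, there is a deterministic stable algorithm, with regret $O(\sqrt T)$ on all sequences of at most $T$ rounds, against which every play has $IR_T+M_T=\Omega(T^{3/4})$.

*Proof.* Write $x_t=\frac12(1+a_t,1-a_t)$ and $y_t=\frac12(1+b_t,1-b_t)$. The payoff is $v+a_tb_t/2$, and $f(x_t)=v+|a_t|/2$. The strategy $y^*$ corresponds to $b_t=0$.

Put $\sigma=T^{-1/4}$ and $a_1=\zeta_1=\sigma$. Let $\zeta_{t+1}$ be the projection of $\zeta_t-b_t/\sqrt T$ onto $[-1,1]$. This gradient descent has regret $O(\sqrt T)$ over at most $T$ rounds, from any starting point (Zinkevich, 2003).

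The learner obtains $a_{t+1}$ by rounding $\zeta_{t+1}$ to $[-1,-\sigma]\cup[\sigma,1]$, downwards if $b_t>0$ and upwards if $b_t<0$. If $b_t=0$, she keeps $a_{t+1}=a_t$. As soon as $M_t>T^{3/4}$, she switches to unrounded gradient descent from her current point. This algorithm is stable.

Before the switch, $|a_t-\zeta_t|\le2\sigma$ and $(a_t-\zeta_t)b_{t-1}\le0$ for $t\ge2$. Hence $(a_t-\zeta_t)b_t\le2\sigma|b_t-b_{t-1}|$, and rounding adds $O(\sigma T^{3/4})=O(\sqrt T)$ to the regret.

If $M_T\le T^{3/4}$, the switch never occurs, so $f(x_t)\ge v+\sigma/2$ throughout. The column player earns at most $vT+O(\sqrt T)$. Therefore $IR_T\ge T^{3/4}/2-O(\sqrt T)$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 7

Constants in this proof may depend on the game, the step sizes and $\lambda$.

By Theorem 6, $f(x_t)\to v$, so some subsequence of $x_t$ converges to a minimax strategy $\bar x$. By (4), $RE(\bar x\|x_t)$ is non-increasing. It therefore tends to $0$, and $x_t\to\bar x$.

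Let $I$ be the union of the supports of the row player's minimax strategies. Applying (4) to a minimax strategy with support $I$ shows that $x_t(i)\ge\beta$ for some $\beta>0$, all $i\in I$ and all $t$. Since $\log z\le z-1$, every minimax strategy $x^*$ satisfies $RE(x^*\|x_t)\le\|x^*-x_t\|_1/\beta$.

Hoffman's (1952) theorem states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Together with (3), it gives
$$\min_{x^*}RE(x^*\|x_{t+1})=O(f(x_{t+1})-v)=O(q_t+\tau_t).$$
Summing (4) over rounds $t+1,\dots,2t$ now yields $t\mu_{2t}q_{2t}=O(q_t+\tau_t)$.

We have $t\mu_{2t}\ge\mu_1\sqrt{t/2}$, and $\tau_s\ge\tau_t/2$ for $t\le s\le2t$. So $\rho_t=q_t/\tau_t$ satisfies $\rho_{2t}=O((\rho_t+1)/\sqrt t)$, which implies $\rho_{2^j}=O(2^{-j/2})$. By (3), $\sum_{t\le s<2t}d_s\le2\rho_t$. The total movement is thus finite, and $y_t$ converges to some $\bar y$.

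Finally, (1) with $x$ the $i$th unit vector, together with $q_t\ge0$, gives
$$\log x_{t+1}(i)-\log x_t(i)\ge\mu_t\big(v-(Ay_t)(i)\big).$$
Since $\sum_t\mu_t=\infty$ and $x_t(i)\le1$, we must have $(A\bar y)(i)\ge v$ for every $i$. So $\bar y$ is a minimax strategy. ∎

### B.2 A lemma on one level of the construction

**Definition 13.** A function $a\ge0$ on $[0,1]$ is an *$(N,D,\varepsilon)$-train* if there are $N$ intervals in $[0,1]$, called *cycles*, with the following properties. They have disjoint interiors and lengths in $[0,2D]$, and the union $E$ of their first halves satisfies
$$\|a-\mathbf 1_E\|_{L^1}+(ND-|E|)\le\varepsilon.$$

In the next lemma, $u_0$ is the mass on recharging, $u_1,\dots,u_B$ are the masses on the steps, and $u_{B+1}$ is the mass on resting. The point is that the incoming error $\varepsilon$ grows by a factor independent of $B$.

**Lemma 14.** There is an absolute constant $C_0\ge1$ with the following property. Let $B\ge4$ be even, $\omega>0$ and $h\le\omega$. Let $a,\xi,u_0,\dots,u_{B+1}$ be nonnegative step functions on $[0,1]$, and put
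$$\eta=\int_0^1\xi,\qquad Q_j(s)=\int_0^s\Big(\frac{u_0}{2B}-u_j\Big)\quad(1\le j\le B).$$
Call $j$ *overdrawn* when $Q_j<h$. Suppose that, at all times,

1. $Q_j\ge-\omega$ for all $j$, and $|u_0+\dots+u_{B+1}-1|\le\xi$;
2. $a-u_0\le\xi$, and also $u_0-a\le\xi$ if no $j$ is overdrawn;
3. $\sum_{j\text{ overdrawn}}u_j\le\xi$;
4. $u_{j+1}+\dots+u_{B+1}\le\xi$ whenever $Q_j\ge\omega$.

If $a$ is an $(N,D,\varepsilon)$-train with $N\ge1$, then $b=u_1+u_3+\dots+u_{B-1}$ is an $(NB/2,\ D/(2B),\ C_0\mathcal E)$-train, where $\mathcal E=\varepsilon+B\eta+NB^2\omega$.

*Proof.* All implied constants are absolute. Write $N'=NB/2$ and $D'=D/(2B)$.

*Step 1: $u_0$ follows $a$.* The nonnegative function $(h-Q_j)^+$ starts at a value of at most $\omega$. Almost everywhere, its derivative is $(u_j-u_0/(2B))\mathbf 1[Q_j<h]$. Hence
$$\int u_0\mathbf 1[Q_j<h]\le2B\Big(\omega+\int u_j\mathbf 1[Q_j<h]\Big).$$
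Summing over $j$ and using conditions 2 and 3 gives $\|u_0-a\|_{L^1}\le\eta+2B\eta+2B^2\omega$. Consequently $\|u_0-\mathbf 1_E\|_{L^1}=O(\mathcal E)$. Since $Q_j(1)\ge-\omega$, it follows that
$$\int_0^1u_j\le ND'+O(\mathcal E/B)\qquad(1\le j\le B).\tag{6}$$
For a cycle with first half $I$ and second half $J$, define its error
$$\chi=\int_{I\cup J}\big(|u_0-\mathbf 1_E|+\xi\big)+B\omega+(D-|I|).$$
The errors of all the cycles sum to $O(\mathcal E)$.

*Step 2: the steps are played in order.* Fix a cycle, and write $J=[t_0,t_*]$. For $j=1,\dots,B$, let $t_j$ be the first time in $[t_{j-1},t_*]$ at which $Q_j\le\omega$, or $t_*$ if there is none. Put $W_0=I$ and $W_j=[t_{j-1},t_j]$. With $u=(u_0,\dots,u_{B+1})$ and $\mathbf e_j$ the unit vectors, we claim that
$$\sum_{j=0}^B\int_{W_j}\|u-\mathbf e_j\|_1=O(\chi).\tag{7}$$
On $W_0$ the integrand is at most $2|1-u_0|+\xi$. On $W_j$ with $j\ge1$ it is at most $\xi+2\sum_{l\ne j}u_l$. We bound this last sum in three parts.

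- The term $l=0$ has integral at most $\chi$ over $J$.
- The terms $l>j$ sum to at most $\xi$ in the interior of $W_j$, by condition 4.
- For the terms $1\le l<j$, note that either $t_l=t_*$ or $Q_l(t_l)\le\omega$. Since $Q_l(t_*)\ge-\omega$, in both cases $\int_{t_l}^{t_*}u_l\le2\omega+\chi/(2B)$. The sum over $l$ is $O(\chi)$.

This proves (7).

*Step 3: the steps have the right length.* Call the cycle *complete* if $t_B<t_*$. In a complete cycle, $Q_j$ rises by at most $2\omega$ between the start of $I$ and $t_j$. Therefore
$$\int_{W_0\cup\dots\cup W_j}u_j\ge\frac1{2B}\int_Iu_0-2\omega\ge D'-\frac\chi{2B}-2\omega.$$
The left side is at most $|W_j|+\sum_{l=0}^B\int_{W_l}|u_j-\mathbf 1[l=j]|$. Summing over $j$ and using (7), we get
$$\sum_{j=1}^B(D'-|W_j|)^+=O(\chi)\quad\text{in every complete cycle.}\tag{8}$$

*Step 4: few cycles are incomplete.* Let $V=u_1+\dots+u_B$. By (7) and (8), a complete cycle has $\int_JV\ge D/2-O(\chi)$. In an incomplete cycle, $W_1,\dots,W_B$ cover $J$, so (7) gives $\int_JV\ge D-O(\chi)$.

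On the other hand, (6) gives $\int_0^1V\le ND/2+O(\mathcal E)$. The number of incomplete cycles, multiplied by $D/2=BD'$, is therefore $O(\mathcal E)$. Together with (8), this yields
$$\sum_{\text{cycles}}\ \sum_{j=1}^B(D'-|W_j|)^+=O(\mathcal E).\tag{9}$$

*Step 5: the new train.* For each old cycle and each odd $j<B$, take a new cycle centred at $t_j$ with half-length $\min\{|W_j|,|W_{j+1}|,D'\}$. Let $E'$ be the union of the first halves of these $N'$ cycles.

By (9), $N'D'-|E'|=O(\mathcal E)$. By (7), $\int_{E'}|b-1|=O(\mathcal E)$. By (6), $\int_0^1b\le N'D'+O(\mathcal E)$. These three bounds show that the integral of $b$ outside $E'$ is also $O(\mathcal E)$. ∎

### B.3 Proof of Proposition 10

**Parameters.** Put
$$\kappa=e^4,\qquad\delta=\frac{(8C_0)^{-k}}{200},\qquad\gamma_i=\frac{\delta}{\kappa n\,(16\kappa^2B)^i},\qquad\theta_i=\frac{\gamma_{i-1}}8=2\kappa^2B\gamma_i,$$
$$g=C_1^kB^{k+3},\qquad G=(k+1)g,\qquad w=\log\frac{2\kappa ng}{\gamma_k},\qquad\omega=\frac wg.$$
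Here $1/\gamma_k\le2^{O(k)}B^{k+1}$ and $w=O(k\log(C_1B))$. Hence $B^{k+2}\omega=O(kC_1^{-k}\log C_1)$. We can therefore fix the absolute constant $C_1$, and then $C$, so large that, for all $k$ and $B$,
$$g\ge\frac1\delta,\qquad B^{k+2}\omega\le\frac{\delta^2}{400k^3},\qquad\Gamma\ge32G,\qquad\Gamma\ge\frac{128B^2}{\gamma_k\delta^2}.\tag{10}$$

**The columns.** They are arranged in levels $0,\dots,k$.

- Level $0$ has a column *on* with output $1$ and a column *off* with output $0$.
- Level $i\ge1$ has a column $[i,p,j]$ for each *input* $p\in\{0,1\}$ and each *state* $j\in\{0,\dots,B+1\}$. Its output is $1$ if $j\in\{1,3,\dots,B-1\}$, and $0$ otherwise.

View the columns as the arcs of a directed graph with a source, a sink and internal nodes $\langle i,p\rangle$ for $1\le i\le k$ and $p\in\{0,1\}$. A column of level $i$ runs from $\langle i,\text{input}\rangle$ to $\langle i+1,\text{output}\rangle$, except that level $0$ starts at the source and level $k$ ends at the sink. A *full path* is a path from the source to the sink.

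For a vector $u$ of weights on the columns, let $\phi_{i,p}(u)$ be the outflow minus the inflow at $\langle i,p\rangle$. For a single column $\sigma$, this defines $\phi_{i,p}(\sigma)\in\{0,\pm1\}$.

**The rows.** There are two clock rows $\downarrow$ and $\uparrow$, a row $(i,j)$ for each $1\le i\le k$ and $1\le j\le B$, and two guard rows $(i,p,\pm)$ for each internal node. The remaining $n/2$ rows are blank.

**The payoffs.** Each column has the following *local payoff* at $x\in\Delta_n$.

| Column | Local payoff |
|---|---|
| on | $2x(\downarrow)-x(\uparrow)$ |
| off | $0$ |
| recharge $[i,p,0]$ | $(2p-1)\theta_i+\frac g{2B}\sum_{j=1}^Bx(i,j)$ |
| step $[i,p,j]$, $1\le j\le B$ | $(B+1-j)\gamma_i-g\,x(i,j)$ |
| rest $[i,p,B+1]$ | $0$ |

The *total payoff* $\pi(x,\sigma)$ of a column $\sigma$ is its local payoff plus the guard term
$$g\sum_{i,p}\phi_{i,p}(\sigma)\big(x(i,p,+)-x(i,p,-)\big).$$
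Write $\pi(x,\sigma)=\pi_0(\sigma)+(H^\top x)(\sigma)$, where $\pi_0$ collects the constant terms in the table. Then $|\pi_0|\le\theta_1\le1/(k+1)$. The entries of $H$ are at most $g$ in absolute value, and its blank rows are zero. With $S$ as in Lemma 4, define
$$A_{\rho\sigma}=\frac12+\frac{k+1}S\big(\pi_0(\sigma)+H_{\rho\sigma}\big).$$
These entries lie in $[0,1]$ because $S\ge\Gamma\ge32G$.

The guard terms cancel along any full path. The path that plays *off* and then always rests has total payoff $0$. Hence $\max_\sigma\pi(x,\sigma)\ge0$ for every $x$.

**A fully mixed minimax strategy.** Set
$$x(\downarrow)=\gamma_0,\qquad x(\uparrow)=3\gamma_0,\qquad x(i,j)=\frac{2B\gamma_i}g,$$
$$x(i,0,\pm)=x(i,1,+)=\frac{\theta_i}g,\qquad x(i,1,-)=\frac{3\theta_i}g.$$
Each of these is at most $1/n$. Spread the remaining mass over the blank rows.

At level $i$, the guard term subtracts $2\theta_i$ from columns with input $1$ and adds at most $\gamma_i/4$ to columns with output $1$. The local payoffs are $-\gamma_0$ for *on*, at most $-B\gamma_i$ for a step, and $(2p-1)\theta_i+B\gamma_i$ for a recharge. So every total payoff is at most $0$, and $x$ is a minimax strategy.

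**Notation for a play.** Consider a play with $IR_T<1/(\Gamma\mu_T)$ and $M_T\le B^k$. It suffices to show that $M_T\ge(B/8)^k$.

Put $u_t=(k+1)y_t$ and
$$\hat r_t=Sr_t=\sum_\sigma u_t(\sigma)\Big(\max_{\sigma'}\pi(x_t,\sigma')-\pi(x_t,\sigma)\Big).$$
Then $0\le\hat r_t\le4G$ and $\bar r:=\frac1T\sum_t\hat r_t\le2/\Gamma$.

Divide $[0,1]$ into consecutive intervals of lengths $\nu_1,\dots,\nu_T$, with left endpoints $s_1,\dots,s_T$. We identify the $t$th interval with round $t$ and set $u(s)=u_t$ on it. With $z(s)=-\int_0^sHu$, the MWU rule reads
$$x_t(\rho)=\frac{e^{z_\rho(s_t)}}{Z_t},\qquad Z_t=\sum_\rho e^{z_\rho(s_t)}.$$

**Step 1: the normalization stays bounded.** The blank rows give $Z_t\ge n/2$. Since $\max_\sigma\pi(x_t,\sigma)\ge0$ and $|\pi_0^\top u_t|\le1$, we have $-x_t^\top Hu_t\le\hat r_t+1$. Also $\|Hu_t\|_\infty\le G$. Hoeffding's lemma therefore gives
$$\log(Z_{t+1}/Z_t)\le\nu_t(\hat r_t+1)+\nu_t^2G^2/2.$$
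Apply Lemma 4 with $a_t=\hat r_t/(4G)$, and use (10) and the hypothesis on $\Gamma$:
$$\log(Z_t/n)\le4\sqrt{G\bar r}+1+\frac{G^2(1+\log T)}{2T}\le3.$$
Within one round, each $z_\rho$ changes by at most $G/\sqrt T\le1$. So, for $s$ in round $t$,
$$\frac{e^{z_\rho(s)}}{\kappa n}\le x_t(\rho)\le\frac{\kappa e^{z_\rho(s)}}n,\qquad\text{and hence}\qquad z_\rho(s)\le\log(\kappa n)\le w.\tag{11}$$

**Step 2: the play is nearly a flow.** Fix an internal node and write $\phi_t=\phi_{i,p}(u_t)$. Its two guard rows have $z=\mp g\int_0^s\phi_{i,p}(u)$. By (11), $|\int_0^s\phi_{i,p}(u)|\le\omega$ for all $s$. Summation by parts gives
$$\int_0^1\phi_{i,p}(u)^2\le\omega\Big(|\phi_T|+\sum_{t<T}|\phi_{t+1}-\phi_t|\Big)\le\omega(k+1)(1+2M_T)\le6kB^k\omega.$$
Let $\Phi=\sum_{i,p}|\phi_{i,p}(u)|$. By the Cauchy–Schwarz inequality,
$$\int_0^1\Phi\le2k\sqrt{6kB^k\omega}.\tag{12}$$
The $u$-masses of any two levels differ by at most $\Phi$, and their average is $1$. So each level has mass within $\Phi$ of $1$.

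**Step 3: locally bad columns carry little mass.** Call a column of level $i$ *bad* in round $t$ if another column, with the same level and input, has a local payoff at $x_t$ that is larger by at least $\gamma_i/2$.

Take a full path through a bad column, and replace that column by the better one. If the output changes and $i<k$, change the input of the next column but keep its state. This leaves the later columns untouched and costs at most $2\theta_{i+1}=\gamma_i/4$. The new full path has a total payoff larger by at least $\gamma_k/4$. Hence the gaps $\max_{\sigma'}\pi(x_t,\sigma')-\pi(x_t,\sigma)$ along the original path sum to at least $\gamma_k/4$.

We now use flow decomposition (Ahuja et al., 1993, Theorem 3.5). A nonnegative weighting of the arcs of an acyclic graph is a nonnegative combination of directed paths, in which the paths starting or ending at a node have total weight equal to the absolute imbalance there.

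In such a decomposition of $u_t$, the paths that are not full have total weight at most $\Phi$. The full paths have total weight at most $1$, and those through a bad column have total weight at most $4\hat r_t/\gamma_k$. A path meets each level at most once. So the bad columns of any one level have mass at most $\Phi+\min\{1,4\hat r_t/\gamma_k\}$.

In round $t$, define $\xi=2\Phi+\min\{1,4\hat r_t/\gamma_k\}$. By (12), Lemma 4 and (10),
$$\eta:=\int_0^1\xi\le4k\sqrt{6kB^k\omega}+4\sqrt{\bar r/\gamma_k}\le\delta/B.\tag{13}$$
Let $b_i(s)$ be the $u$-mass of the columns of level $i$ with output $1$.

**Step 4: level 0 produces one pulse.** Put $P(s)=\int_0^sb_0$ and $D_0=\frac13\log2$. The local payoff of *on* in round $t$ is $(2e^{-2P(s_t)}-e^{P(s_t)})/Z_t$. As a function of $P$, the numerator vanishes at $D_0$ and has derivative at most $-1$. Also $Z_t\le\kappa n$, and $P$ changes by at most $1/g\le\delta$ within a round. Therefore *off* is bad whenever $P(s)\le D_0-2\delta$, and *on* is bad whenever $P(s)\ge D_0+2\delta$.

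The second fact gives $P(1)\le D_0+2\delta+\eta$. Put $\ell=D_0-2\delta-\eta>0$. Since $P(s)\le s+\eta$, the first fact gives $|b_0-1|\le2\xi$ on $[0,\ell]$. Thus
$$\int_0^\ell|b_0-1|\le2\eta,\qquad\int_\ell^1b_0\le4\delta+4\eta.$$
With the single cycle $[0,2\ell]$, the function $b_0$ is a $(1,D_0,13\delta)$-train.

**Step 5: every other level multiplies the frequency.** Fix $i\ge1$. We apply Lemma 14 with $a=b_{i-1}$, and with the lemma's $u_j$ equal to the mass of the two columns of level $i$ in state $j$. Then $Q_j=-z_{(i,j)}/g$. Define $h$ by $ge^{-gh}/n=2\kappa B\gamma_i$; the choice of $w$ ensures $h\le\omega$. We check the four conditions, using (11) and Step 3.

1. We have $Q_j\ge-\omega$ by (11), and the mass of the level is within $\Phi$ of $1$.
2. The mass with input $1$ is within $\Phi$ of $a$. Every column with input $1$ other than the recharge is bad, since $\theta_i=2\kappa^2B\gamma_i$. This gives $a-u_0\le\xi$. If no $j$ is overdrawn, then $gx_t(i,j)\le2\kappa^2B\gamma_i=\theta_i$ for all $j$. The recharge with input $0$ then has local payoff at most $-\theta_i/2$, so it is bad. This gives $u_0-a\le\xi$.
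3. If $j$ is overdrawn, then $gx_t(i,j)>2B\gamma_i$. Step $j$ has local payoff below $-B\gamma_i$, so it is bad by comparison with resting.
4. If $Q_j\ge\omega$, then $gx_t(i,j)\le\kappa ge^{-w}/n\le\gamma_i/2$. Every state larger than $j$ is then bad by comparison with step $j$.

By (10) and (13), $B\eta+NB^2\omega\le2\delta$ for all $N\le B^k$. Induction on $i$ now shows that $b_i$ is a train with parameters
$$\big((B/2)^i,\ \ D_0(2B)^{-i},\ \ 13\delta(2C_0)^i\big).$$

**Step 6: the last level forces movement.** Let $(N,D,\varepsilon)$ be these parameters for $i=k$. The choice of $\delta$ gives $\varepsilon=\frac{13}{200}4^{-k}\le\frac12D_04^{-k}=ND/2$.

For a cycle with halves $I$ and $J$, the difference $\int_Ib_k-\int_Jb_k$ is at most $D$ times the variation of $b_k$ in the interior of the cycle. By Definition 13, these differences sum to at least $ND-\varepsilon\ge ND/2$. The total variation of $b_k$ is therefore at least $N/2$. It is also at most $(k+1)M_T$, so
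$$M_T\ge\frac{(B/2)^k}{2(k+1)}\ge(B/8)^k.\qquad∎$$
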